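# A Short Proof of the Stackelberg–Nash Characterization for Routing Games on Parallel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the zero-sum game of Grimsman, Hespanha and Marden, in which a router and a flooding attacker each divide a fixed amount of traffic among parallel links. Their main theorem gives two thresholds on the attack budget that determine when pure Nash equilibria exist and coincide with Stackelberg equilibria. We give a short, self-contained proof. One threshold comes from adding up a bound on each link, and the other follows by exchanging used and unused capacity. The argument also lists all equilibria in both regimes. In addition, we shorten the proof that computing a best response attack is NP-hard, and we correct the formula for the value of information in two-link networks.

## I. Introduction

This paper concerns a game between a *router*, who sends traffic over parallel links of limited capacity, and an *attacker*, who floods those links so that the router's traffic is dropped. Grimsman, Hespanha and Marden [1] introduced the game as a model of the Crossfire attack [2], in which the adversary can observe the routing before it acts.

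A router that must commit first is described by a Stackelberg equilibrium [3]. In a Nash equilibrium [4], the router would also keep its policy after seeing the attack. The two concepts have been compared in security games [5] and in intrusion detection [6], and Nash equilibria of a different flow disruption game are studied in [7]. For the present game the comparison is Theorem 2 of [1], and the proof given there is the only one we know.

We number our theorems as in [1]. The contributions are the following:

1. Theorem 1 recovers the NP-hardness of finding a best response attack from a single scalar inequality.
2. Theorem 2, our main subject, reproves the full characterization of when pure Nash equilibria exist and coincide with Stackelberg equilibria on a parallel network.
3. Theorem 3 gives the value of information for two links and every feasible demand. It corrects the formula in [1], which can fail for some demands.

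The proof of Theorem 2 in [1] has four parts. It constructs a water-filling policy for each of the two thresholds, whose feasibility is checked by analyzing a maximizing subset of links. It then proves the converse with two averaging estimates and a classification of the router's best responses.

We keep one idea from that proof: a policy that no attack can harm gives an equilibrium. However, we describe *all* such policies, by one inequality per link. Adding these inequalities gives the first threshold as an equivalence, so neither the construction nor the averaging estimate is needed. We then observe that replacing each player's traffic by its complement changes the payoff by a constant. Complementing bounded variables is a standard device, and here it removes the second half of the proof. No result of [1] is used in our arguments.

## II. Model

The network is a finite nonempty set $E$ of parallel edges with capacities $c_e\ge 0$. Write $C(E')=\sum_{e\in E'}c_e$, $C=C(E)$ and $x^+=\max\{x,0\}$. For $t\in[0,C]$, let

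$$\mathcal F(t)=\Big\{x\in\mathbb R^E:\ 0\le x_e\le c_e \text{ for all } e,\ \ \sum_e x_e=t\Big\}.$$

Given a demand $r\in[0,C]$ and an attack budget $r^a\in[0,C]$, the router picks $f\in\mathcal F(r)$ and the attacker picks $f^a\in\mathcal F(r^a)$. All strategies are pure. The router minimizes, and the attacker maximizes, the blocked traffic

$$B(f,f^a)=\sum_{e\in E}(f_e+f^a_e-c_e)^+. \tag{1}$$

Let $B^*(f,r^a)=\max_{f^a\in\mathcal F(r^a)}B(f,f^a)$, and call a maximizer a *best response attack* to $f$. A pair $(f,f^a)$ in which $f^a$ is a best response to $f$ is

- a *Stackelberg equilibrium* (SE) if $f$ minimizes $B^*(\cdot,r^a)$;
- a *Nash equilibrium* (NE) if $f$ minimizes $B(\cdot,f^a)$.

We denote the sets of these pairs by $\mathcal{SE}$ and $\mathcal{NE}$. If $(f,f^a)$ is a NE, then $B^*(f,r^a)=B(f,f^a)\le B(\bar f,f^a)\le B^*(\bar f,r^a)$ for all $\bar f\in\mathcal F(r)$. This gives the familiar inclusion

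$$\mathcal{NE}\subseteq\mathcal{SE}. \tag{2}$$

We use two elementary facts about placing traffic.

- **(F1)** An amount $t\ge0$ can be distributed under edge bounds $u_e\ge0$ if and only if $t\le\sum_e u_e$. Indeed, when the inequality holds, it suffices to scale $u$ down.
- **(F2)** The largest value of $f^a_e$ over all attacks is $\min\{c_e,r^a\}$. Indeed, the remainder $(r^a-c_e)^+\le C-c_e$ fits on the other edges.

*Example 1.* Take the network $c=(2,4,9,12,20)$ of [1], with $r=20$ and $r^a=5$. The policy $f=(0,0,0,5,15)$ leaves at least 5 units free on each edge that it uses. No attack blocks anything, so $f$ forms a NE with every attack. Section IV shows that, up to a symmetry, every NE arises in this way.

## III. Problem Hardness

We begin with the attacker's computational task.

**Problem 1.** Given $E$ and rational data $c$, $f$, $r^a$, find a best response attack to $f$.

**Theorem 1** ([1, Theorem 1]). *Problem 1 is NP-hard when the number of edges is part of the input.*

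The reduction in [1] starts from the knapsack problem and makes the routed traffic very small. We instead fill every edge halfway and use convexity to favor the endpoints, a classical technique in nonconvex optimization [8], [9].

*Proof.* Subset Sum asks whether some subfamily of given positive integers $(w_e)_{e\in E}$ adds up to a given integer $W$, where $0\le W\le\sum_e w_e$. It is NP-complete [10]. Set $c_e=w_e$, $f_e=w_e/2$ and $r^a=W$. For $y\in[0,w_e]$ we have $(y-w_e/2)^+\le y/2$, with equality exactly when $y\in\{0,w_e\}$. Hence

$$B(f,f^a)=\sum_e (f^a_e-w_e/2)^+\le W/2,$$

with equality exactly when $f^a_e\in\{0,w_e\}$ for every $e$. A best response therefore blocks $W/2$ if and only if the Subset Sum instance has a solution. ∎

## IV. Equilibria

We now turn to the main theorem. In the two maxima below, the term $E'=\emptyset$ is read as $-\infty$ if its numerator is negative and as $+\infty$ if its numerator is zero. For $0<r<C$, this just means that the empty set is ignored.

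**Theorem 2** ([1, Theorem 2]). *Consider a parallel network with $r,r^a\in[0,C]$. Then $\mathcal{NE}$ is nonempty and equal to $\mathcal{SE}$ if and only if at least one of the following holds:*

$$r^a\le\max_{E'\subseteq E}\frac{C(E')-r}{|E'|}, \tag{3}$$

$$r^a\ge C-\max_{E'\subseteq E}\frac{r-C(E\setminus E')}{|E'|}. \tag{4}$$

*Moreover, under (3) the equilibria are the feasible pairs with $f_e\le(c_e-r^a)^+$ for all $e$. Under (4) they are the feasible pairs with $f_e\ge\min\{c_e,C-r^a\}$ for all $e$. If neither condition holds, there is no NE.*

*Proof.* Call $f\in\mathcal F(r)$ *safe* if $B^*(f,r^a)=0$, and let $S$ be the set of safe policies. By (F2), $f$ is safe if and only if $f_e\le c_e-\min\{c_e,r^a\}=(c_e-r^a)^+$ for all $e$. By (F1), $S$ is therefore nonempty if and only if

$$r\le\sum_{e}(c_e-r^a)^+=\max_{E'\subseteq E}\big(C(E')-|E'|\,r^a\big). \tag{5}$$

This is (3) with the denominator cleared.

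*Condition (3) is sufficient.* Suppose $S\neq\emptyset$. Since $B\ge0$, a safe policy forms a NE with every attack, and only safe policies minimize $B^*(\cdot,r^a)$. Together with (2), this gives

$$S\times\mathcal F(r^a)\subseteq\mathcal{NE}\subseteq\mathcal{SE}\subseteq S\times\mathcal F(r^a).$$

*Condition (3) is necessary when $r+r^a\le C$.* Let $(f,f^a)$ be a NE. The residual capacities $c_e-f^a_e$ add up to $C-r^a\ge r$, so by (F1) the router has a reply to $f^a$ that loses nothing. Thus $B^*(f,r^a)=B(f,f^a)=0$, and $S\ne\emptyset$.

*The rest follows by symmetry.* Since $(-x)^+=x^+-x$,

$$B(c-f,\,c-f^a)=B(f,f^a)+C-r-r^a. \tag{6}$$

So $(f,f^a)\mapsto(c-f,c-f^a)$ maps the game with parameters $(r,r^a)$ bijectively onto the game with parameters $(C-r,C-r^a)$, and shifts the payoff by a constant. It therefore preserves both NE and SE. Written for the second game, condition (3) becomes (4), the inequality $r+r^a\le C$ becomes $r+r^a\ge C$, and safety of $c-f$ becomes $f_e\ge\min\{c_e,C-r^a\}$ for all $e$. Hence (4) is sufficient, with the stated equilibria, and it is necessary for a NE when $r+r^a\ge C$. ∎

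The proof shows that a NE exists exactly when

$$r\le\sum_e(c_e-r^a)^+\qquad\text{or}\qquad r\ge\sum_e\min\{c_e,C-r^a\},$$

which can be tested with $O(|E|)$ arithmetic operations. Return to the network of Example 1, where $C=47$. At $(r,r^a)=(20,5)$ the first sum is 26, so (3) holds. At $(25,45)$ the second sum is 10, so (4) holds. At $(30,20)$ the sums are 0 and 47, so there is no NE.

The explicit policies of [1] also follow. Let $0<r<C$, and let $g$ and $h$ be the maxima in (3) and (4). At $r^a=g$, equality holds in (5). Thus $f_e=(c_e-g)^+$ is feasible, and it is safe for every $r^a\le g$. By symmetry, $f_e=\min\{c_e,h\}$ is an equilibrium policy for every $r^a\ge C-h$.

*Example 2.* The convention for $E'=\emptyset$ is needed at the endpoints $r\in\{0,C\}$. With three unit edges, $r=0$ and $r^a=2$, the payoff is identically zero, so every pair is a NE. Yet no nonempty set $E'$ witnesses (3) or (4).

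## V. The Value of Information

Finally, we treat a router that is unsure of the attack budget, which we now denote by $s$.

### A. Limited information

Fix $r$, and suppose the router knows only that $s$ lies in a closed interval $\pi^a\subseteq[0,C]$. Following [1], let $B^{\rm SE}(s)=\min_{f\in\mathcal F(r)} B^*(f,s)$, and define the *risk* and the *value of information* by

$$R(f,\pi^a)=\max_{s\in\pi^a}\big(B^*(f,s)-B^{\rm SE}(s)\big),\qquad V(\pi^a)=\min_{f\in\mathcal F(r)}R(f,\pi^a).$$

### B. Two-link networks

**Theorem 3.** *For two links with $c_1\le c_2$ and any $r\in[0,C]$,*

$$V(\pi^a)=\tfrac14\,\operatorname{length}\Big(\pi^a\cap[c_1,c_2]\cap\big[\,|r-c_2|,\ C-|r-c_1|\,\big]\Big). \tag{7}$$

Theorem 3 of [1] is printed with its two cases interchanged. As its proof shows, the intended formula is (7) without the third interval. That formula agrees with (7) when $c_2-c_1\le r\le2c_1$, but it can fail otherwise. For $c=(1,10)$, $r=1$ and $\pi^a=[1,9]$ it gives 2, whereas $f=(0,1)$ is safe throughout $\pi^a$, so $V(\pi^a)=0$.

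As in [1], we balance the losses on the two links. The third interval appears because the balanced policy need not be feasible.

*Proof.* A policy is determined by $x=f_1\in I:=[(r-c_2)^+,\min\{r,c_1\}]$. From $y^++z^+=\max\{(y+z)^+,y,z\}$ and (F2),

$$B^*(f,s)=\max\big\{(r+s-C)^+,\ \ x-(c_1-s)^+,\ \ r-x-(c_2-s)^+\big\}. \tag{8}$$

Let $\sigma(s)$ be the point of $[c_1,c_2]$ nearest to $s$. The last two terms of (8) are equal at $x=m(s):=(r-c_2+\sigma(s))/2$. Let $\mu(s)$ be the point of $I$ nearest to $m(s)$. For $x\in I$, the larger of those two terms equals $|x-\mu(s)|$ plus a quantity independent of $x$. Hence $x=\mu(s)$ minimizes (8), and

$$0\le B^*(f,s)-B^{\rm SE}(s)\le|x-\mu(s)|. \tag{9}$$

For $s\in[c_1,c_2]$, the last two terms of (8) are $x\ge0$ and $r-x-c_2+s\ge r+s-C$. The first term is then redundant, so the upper bound in (9) is an equality.

If $\pi^a$ misses $[c_1,c_2]$, then $\mu$ is constant on $\pi^a$, and (9) gives $V(\pi^a)=0$. Otherwise write $\pi^a\cap[c_1,c_2]=[s_0,s_1]$. The function $\mu$ is nondecreasing and takes the same values on $\pi^a$ as on $[s_0,s_1]$. Therefore

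$$R(f,\pi^a)=\max\{|x-\mu(s_0)|,\ |x-\mu(s_1)|\},\qquad V(\pi^a)=\tfrac12\big(\mu(s_1)-\mu(s_0)\big).$$

On $[c_1,c_2]$, the continuous function $\mu$ has slope $1/2$ where $m(s)\in I$ and slope 0 elsewhere. There, $m(s)\in I$ is equivalent to $|r-c_2|\le s\le C-|r-c_1|$, which gives (7). ∎

## VI. Conclusion

On a parallel network, the low-budget threshold of [1] says that the demand fits into the capacity that no attack can take away. The high-budget threshold is the same statement for the complementary game. These two observations yield the whole characterization, together with all of the Nash equilibria. We also gave a direct hardness reduction and a corrected value of information for two links.

Our arguments rely on the edges being parallel. They do not address general networks, or the value of information for three or more links, both of which are raised in [1].
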